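# Prize Schedules That Guarantee a Non-Empty α-Core in $k$-Prize Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $k$-prize weighted voting game, coalitions are ranked by weight and the $j$-th heaviest wins the $j$-th prize. We show that a sequence of prizes with finite sum can be fixed in advance so that the α-core is non-empty for every number of players, every weight vector and every tie-breaking order. Any non-increasing log-convex sequence whose second prize is at least $0.999$ times the first has this property. As a consequence, $\Theta(\log W)$ prizes are necessary and sufficient to stabilise all games with integer weights totalling at most $W$. For lexicographic tie-breaking we give a second family of schedules, including $\frac14,\frac18,\frac18,\frac1{16},\frac1{16},\frac1{16},\dots$, under which a stable outcome can be found in polynomial time. Finally, we show that log-convexity cannot be dropped from the first result, and that neither result extends to deviations by several coalitions.

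## 1 Introduction

Dividing a prize by weighted majority is a standard example of instability in cooperative game theory. Unless one player can win alone, every division is rejected by some majority that can do better.

Lee et al. [11] introduced *$k$-prize weighted voting games*, in which the runners-up are rewarded too, much as a parliament gives some standing to its opposition. Their results suggest that instability persists. With $k$ equal prizes, a stable outcome exists only if $k$ players can successively secure a prize on their own. For unequal prizes, they determine the core when there are three players and two prizes. They leave open when the core is non-empty in general, and ask whether prizes can be designed to achieve stable outcomes for a given set of players.

We show that stability can always be obtained by design, and that the designer need know nothing about the players. Stability here means membership of the α-core: no coalition can guarantee itself more than it currently receives. If first place receives one thousandth of the budget, second place one thousandth of the remainder, and so on, then every game has such an outcome. Moreover, each coalition can divide its prize in proportion to weight.

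Section 2 fixes notation. Section 3 proves this existence theorem for all slowly decreasing log-convex schedules, and derives a tight approximate version for arbitrary prizes. Section 4 gives a polynomial-time algorithm for staircase schedules with lexicographic tie-breaking, where the first prize can be a quarter of the budget. Section 5 determines the number of prizes needed, up to a constant factor, and establishes limits on what any designer can achieve. Related work is discussed in Section 6, and open problems in Section 7.

## 2 Preliminaries

We use the model of [11].

**Definition 2.1 (Game and outcome).** A *game* consists of players $N=\{1,\dots,n\}$, positive rational weights $w_i$, rational prizes $p_1\ge\dots\ge p_k>0$ with $k\le n$, and a strict total order $\succ$ on the subsets of $N$. We require $A\succ B$ whenever $w(A)>w(B)$, where $w(A)=\sum_{i\in A}w_i$. If $A\succ B$, we say that $A$ *beats* $B$.

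In a partition $C_1\succ C_2\succ\cdots$ of $N$, coalition $C_j$ wins $p_j$, where $p_j=0$ for $j>k$. An *outcome* is a partition together with payoffs $x_i\ge0$ such that $x(C_j)=p_j$ for each of its coalitions.

**Definition 2.2 (Deviations and cores).** A *multi-coalition deviation* (MCD) is a non-empty family of disjoint coalitions, each of which wins strictly more than its current total payoff, however the remaining players are partitioned. A *single-coalition deviation* (SCD) is an MCD with one coalition. The *SCD-core* and *MCD-core* consist of the outcomes admitting no deviation of the respective kind.

The SCD-core is the α-core of Aumann and Peleg [1]. Unless stated otherwise, "core" and "stable" refer to it. The two further cores defined in [11], for wMCD and MCDT deviations, are subsets of the MCD-core.

**Definition 2.3 (Schedule).** A *schedule* is a non-increasing infinite sequence of non-negative rationals $p_1,p_2,\dots$ with $p_1>0$. Its *budget* is $P=\sum_jp_j$. A game with $n$ players uses the positive entries among the first $n$ as its prizes. A schedule is *universal* if every such game has a non-empty core.

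**Example 2.4 (Five equal players).** With a single prize, the core of this game is empty. Now take the prizes $(1,\frac12,\frac12,\frac14,\frac14)$, with $\{1\}\succ\dots\succ\{5\}$. The partition $[1\ 2\mid3\mid4\mid5]$ with payoffs $(\frac12,\frac12,\frac12,\frac12,\frac14)$ is stable. Indeed, every majority already receives more than $1$, and the only player receiving less than $\frac12$ can be kept in last place.

**Lemma 2.5.** *An outcome is stable if and only if, whenever $C\neq\emptyset$ and $x(C)<p_r$, the set $N\setminus C$ contains $r$ disjoint sets that beat $C$.*

*Proof.* If the largest number of such sets is $j$, then the prize that $C$ can guarantee is $p_{j+1}$. ∎

## 3 Slowly Decreasing Prizes

Fix a schedule with positive entries, together with weights and a tie-breaking order. We select an outcome by minimising a potential. Its exponent is large, so coalition weights track the prizes closely. It is also finite, which creates a small but useful bias towards forming additional coalitions.

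**Definition 3.1 (Canonical outcome).** Let $F(u,v)=u^{501}/v^{500}$, with $F(0,0)=0$. List each partition as $C_1\succ C_2\succ\cdots$, continue the list with empty sets, and put
$$\Phi=\sum_bF(w(C_b),p_b).$$
Among the partitions minimising $\Phi$, take the one for which $(C_n,\dots,C_1)$ is lexicographically greatest under $\succ$. Pay each $i\in C_b$ the amount $x_i=p_bw_i/w(C_b)$.

**Lemma 3.2 (Exchanges).** *In the canonical outcome, let $\emptyset\ne S\subseteq C_a$ and $T\subseteq C_b\setminus S$, and put $m=p_b-x(C_b\setminus T)$.*

1. *If $m>x(S)$, then $w(T)\ge w(S)$.*
2. *We have $w(T)+w(S)\ge\dfrac{m}{1.02}\cdot\dfrac{w(S)}{x(S)}$.*
3. *If $b\ne a$, $w(S)\le w(C_a)/2$ and $p_b\ge0.999\,x(S)$, then $w(C_b)\ge0.9\,w(S)$.*
4. *If $b\ne a$ and $p_b>x(S)$, then $C_b\succ S$.*

*Proof.* By the rearrangement inequality, sorting coalitions by weight never increases $\Phi$. The canonical partition therefore minimises $\Phi$ over all assignments of players to ranks, sorted or not.

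Parts 1 and 2 are immediate if $m=0$, and follow from proportionality if $b=a$. Assume that neither holds. The function $F$ is convex and positively homogeneous, so it is subadditive, with equality on proportional arguments. Redistribute $S\cup T$ into sets $S'$ and $T'$, which replace $S$ and $T$ in their respective coalitions. Minimality gives
$$F(w(S),x(S))+F(w(T),m)\le F(w(S'),x(S))+F(w(T'),m).$$
Taking $(S',T')=(T,S)$ proves part 1. Taking $(S',T')=(\emptyset,S\cup T)$ and applying the mean value theorem gives
$$\frac{w(S)^{501}}{x(S)^{500}}\le\frac{501\,w(S)\,(w(S)+w(T))^{500}}{m^{500}}.$$
Since $501^{1/500}<1.02$, part 2 follows.

For part 3, suppose that $w(C_b)<0.9\,w(S)$, and exchange $S$ with $C_b$. Put $L=w(C_a)/w(S)\ge2$. In units of $F(w(S),x(S))$, the term of rank $a$ falls by at least
$$501\int_0^{0.1}(1-t/L)^{500}\,dt\ \ge\ 2(1-0.95^{501})\ >\ 1.9.$$
The new term of rank $b$ is at most $0.999^{-500}<1.7$. This contradicts minimality.

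Part 4 is clear if $b<a$. If $b>a$, then $x(S)<p_b\le p_a$, so $S\ne C_a$. By part 1, $S\succ C_b$ is possible only if the two sets have equal weight. Exchanging them then preserves $\Phi$. It replaces $C_b$ by a set that beats it, and otherwise changes only a strictly heavier coalition. The sorted list becomes lexicographically greater, a contradiction. ∎

When a coalition leaves, the remnants of the higher-ranked coalitions may be too light to beat it. We show that the lower-ranked coalitions always contain enough weight to reinforce them.

**Theorem 3.3 (Universal stability).** *Suppose that*
$$0.999\le\frac{p_2}{p_1}\le\frac{p_3}{p_2}\le\frac{p_4}{p_3}\le\dots\le1 .$$
*Then the canonical outcome is stable, for all weights and every tie-breaking order. In particular, the geometric schedule $p_j=(1-q)q^{j-1}$, whose budget is $1$, is universal for every rational $q\in[0.999,1)$.*

*Proof.* Let $C\ne\emptyset$ and $x(C)<p_r$. We find $r$ disjoint subsets of $N\setminus C$ that beat $C$. Scale the prizes so that $p_r=1$, and put
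$$S_b=C\cap C_b,\qquad R_b=C_b\setminus C,\qquad m_b=p_b-x(S_b).$$
Call the non-empty sets $S_b$ the *parts* of $C$. Let $S=S_a$ be a part maximising $w(S_b)/x(S_b)$, and scale the weights so that $w(S)=x(S)=:X$. Then $w_i\le x_i$ for every $i\in C$. Hence $w(C)<1$, and any set of weight at least $1$ beats $C$.

Parts 1 and 2 of Lemma 3.2 give
$$w(R_b)\ge\frac{m_b}{1.02}-X,\qquad\text{and}\qquad w(R_b)\ge X\ \text{ if }m_b>X. \tag{1}$$
Combining the same two statements for an arbitrary part $S'$ gives
$$w(R_b)\ge\frac{m_b}{2.04}\cdot\frac{w(S')}{x(S')}\qquad\text{if }m_b>x(S'). \tag{2}$$

Write $p_{r+1}=e^{-\delta}$, so that $0\le\delta<0.001001$. Since the ratios of successive prizes do not decrease,
$$p_b\ge e^{-\delta(b-r)}\qquad\text{for all }b\ge1. \tag{3}$$
If $\delta$ were $0$, then (1) would make $R_{n+1}$ non-empty. So $\delta>0$.

**Case 1: $X\le\frac12$.** Call a rank $b$ *spoiled* if $x(S_b)\ge0.02$. At most $49$ ranks are spoiled. Let $g=\lceil0.049/\delta\rceil$, so that $g\ge49$ and $0.049\le g\delta<0.0501$. For unspoiled ranks $b\ge1$, inequalities (1)–(3) give the following lower bounds.

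| Ranks | $p_b$ | $w(R_b)$ |
|---|---|---|
| $b\le r-9g$ | $1.55$ | $1$ |
| $r-9g<b\le r-g$ | $1.04$ | $1-X$ |
| $r-g<b\le r+5g$ | $0.70$ | $1/3$ |
| $r+5g<b\le r+13g$ | $0.52$ | $X$ |

Group the ranks as follows. Each rank in the first row forms a group alone. Each of the at most $8g$ ranks in the second row is paired with its own rank from the fourth. The third row is divided into triples.

If $r\ge g$, this produces $(r-g)+2g=r+g$ groups. If $r<g$, it produces $\lfloor(r+5g)/3\rfloor\ge r+g$ groups. So at least $r$ groups contain no spoiled rank. In each of these, the sets $R_b$ have total weight at least $1$, as required.

**Case 2: $X>\frac12$.** Put $U=C\setminus S$ and $Y=1-X$. Then $w(U)\le x(U)<Y<X$.

If $a\le r$, we need a replacement for $C_a$. We claim that
$$H=R_a\cup C_{r+1}\cup C_{r+2}\quad\text{satisfies}\quad w(H)>X. \tag{4}$$
Let $z=w(R_a)=x(R_a)=p_a-X>0$.

- If $z\ge0.6X$, apply Lemma 3.2(3) to the lighter of $S$ and $R_a$. It gives $w(C_{r+1})\ge0.54X$, so $w(H)\ge1.14X$.
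- If $z<0.6X$, apply Lemma 3.2(2) to $R_a$. It gives $z+w(C_b)>0.97$ for $b=r+1,r+2$, so $w(H)>1.94-z>1$.

This proves (4). If $U=\emptyset$, we are now done. Each $C_b$ with $b\le r$ and $b\ne a$ beats $C$ by Lemma 3.2(4), and $H$ is the missing set when $a\le r$.

Suppose that $U\ne\emptyset$. We assign a *head* to each rank $b\le r$. For $b\ne a$, the head is $R_b$. It has weight at least $X$ by (1), since $m_b\ge1-x(U)>X$. If $a\le r$, the head of rank $a$ is $H\setminus U$, whose weight exceeds $X-w(U)$.

A *reinforcement* is a union of sets $R_b$ with $b\ge r+3$ whose weight exceeds $w(U)$. The head of rank $a$ beats $C$ after receiving two reinforcements, and every other head does so after receiving one. We compare the demand for reinforcements with their supply.

In this case, call $b$ *spoiled* if $b=a$ or $x(S_b)\ge0.02Y$. Let $s_1$ and $s_2$ count the spoiled ranks with $b\le r$ and $b>r$, respectively. Then $s_1+s_2\le50$. An unspoiled rank has $m_b>p_b-0.02Y$, with three consequences.

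- If $p_b\ge1.04(1+X)$, then $w(R_b)\ge1$ by (1).
- If $p_b\ge1.04X$, then $w(R_b)\ge X>w(U)$ by (1).
- If $p_b\ge1.04Y$, then $w(R_b)>w(U)/2$. To see this, apply (2) to a part $S'\subseteq U$ with $w(S')/x(S')\ge w(U)/x(U)$.

By the first of these and (3), the number of reinforcements needed is at most
$$\delta^{-1}\ln\bigl(1.04(1+X)\bigr)+2+s_1 .$$

Let $\nu(u)$ count the unspoiled ranks $b\ge r+3$ with $e^{-\delta(b-r)}\ge u$. Then $\nu(u)\ge\delta^{-1}\ln(1/u)-3-s_2$. Each rank counted by $\nu(1.04X)$ supplies a reinforcement. The further ranks counted by $\nu(1.04Y)$ supply one per pair. The number of disjoint reinforcements available is therefore at least
$$\frac{\nu(1.04X)+\nu(1.04Y)-1}{2}\ \ge\ \delta^{-1}\ln\frac1{1.04\sqrt{XY}}-3.5-s_2 .$$
Finally, the AM–GM inequality gives
$$(1+X)\sqrt{XY}\le\frac{(1+X)(2-X)}{2\sqrt2}\le\frac9{8\sqrt2}<0.8 .$$
Supply thus exceeds demand by at least
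$$\delta^{-1}\ln\frac1{1.04^2\cdot0.8}-55.5>140-55.5>0 .$$
All $r$ heads can be made to beat $C$, and Lemma 2.5 completes the proof. ∎

The same potential gives a sharp statement about arbitrary prizes.

**Proposition 3.4.** *Every game has an outcome in which no coalition can guarantee more than twice its payoff. The factor $2$ is best possible.*

*Proof.* Replace $F$ by $u^{d+1}/v^d$ and minimise over partitions into at most $k$ coalitions. For ranks at most $k$, Lemma 3.2(2) then holds with $(d+1)^{1/d}$ in place of $1.02$. Some partition is a minimiser for infinitely many integers $d$. For that partition, with proportional payoffs, the inequality holds with constant $1$.

Suppose that $p_r>2x(C)$. Choose $S$ and scale the weights as in the preceding proof. For every $b\le r$ we get $w(C_b\cup S)\ge p_b>2w(C)$, so $C_b\setminus C$ beats $C$. Hence $C$ cannot guarantee one of the first $r$ places.

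For tightness, take one prize and $2h+1$ equal players. The $h+1$ worst-paid players can guarantee the prize, but receive at most a fraction $(h+1)/(2h+1)$ of it. ∎

## 4 Computing Stable Outcomes

Theorem 3.3 supplies no efficient algorithm, and its first prize is a small share of the budget. A different family of schedules addresses both points.

**Definition 4.1 (Staircase schedule).** A *staircase schedule* has $K_s$ prizes of value $2^{-s}$ for each $s\ge0$, where $1\le K_0<K_1<K_2<\cdots$. We say that the number $2^{-s}$ has *level* $s$.

The *basic* staircase has $K_s=s+1$ and budget $4$. Scaled to budget $1$, it reads $\frac14,\frac18,\frac18,\frac1{16},\frac1{16},\frac1{16},\dots$.

In this section ties are broken *lexicographically*, in favour of the set containing the smallest player in the symmetric difference. After scaling the weights to integers, replacing $w_i$ by $2^nw_i+2^{n-i}$ induces the same order. We therefore assume that distinct sets have distinct weights.

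**Lemma 4.2 (Packing).** *Consider finitely many items and bins whose sizes are powers of two, with each item given one of two colours. Suppose that:*

- *the levels of the bins form an interval containing the levels of all items;*
- *the items and the bins have the same total size;*
- *for every $t$, the items of level at most $t$ have total size at most that of the bins of level at most $t$.*

*Then the bins can be filled exactly, in polynomial time, with each bin containing only one colour.*

*Proof.* Let $e$ be the largest level. There are at least as many items as bins of level $e$, and the difference is even. Put one such item in each such bin. If an odd number of each colour remains, exchange one packed item for a remaining item of the other colour. Join the remaining items of level $e$ in pairs of equal colour, forming items of level $e-1$. The hypotheses persist, so we may repeat. ∎

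**The algorithm.** Each *active* player has a *claim* $y_i$, which is a power of two. The *free* prizes form a final segment of the schedule. For each level $e$ that has a free prize, define the *slack*
$$\Delta_e=(\text{sum of free prizes of level}\le e)-(\text{sum of active claims of level}\le e).$$
Initially all players are active and all prizes are free. Set $\mu=1/(4w(N))$, and choose $y_i\in[\mu w_i,2\mu w_i]$. While some player is active, perform the following step.

- **A.** If some claim equals the first free prize, retire one such player together with that prize, and pay the claim.
- **B.** Otherwise, choose an active player $i$ minimising $y_i/w_i$, set $\mu=y_i/w_i$, and double $y_i$. If some slack is now non-positive, let $e$ be the largest level of minimum slack. Retire all active players and free prizes of level at most $e$. Pay each retired player its claim, except that $x_i=y_i+\Delta_e$.

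The players and prizes retired in one step form a *batch*, whose *rate* is the current value of $\mu$. In step B, we call $i$ the *pivot* of the batch.

**Lemma 4.3.** *The algorithm runs in polynomial time. The rates of successive batches do not decrease, and each player $j$ in a batch of rate $\mu$ satisfies*
$$\mu w_j\le x_j\le y_j\le2\mu w_j. \tag{5}$$
*Moreover, $x$ is the payoff vector of an outcome that can be found in polynomial time.*

*Proof.* We maintain three invariants: active claims lie in $[\mu w_j,2\mu w_j]$, no claim exceeds the first free prize, and all slacks are positive. They hold initially. The choice of $i$ preserves the first invariant and ensures that $\mu$ never decreases.

Step A changes no slack. Since the slack at the level concerned is positive, another prize of that level remains free.

In step B, let $\ell$ be the level of the doubled claim $y_i$. This claim does not exceed the first free prize. The slack $\Delta_\ell$ was a positive multiple of $y_i$ and falls by $y_i$. Slacks at larger levels fall by $y_i/2$, and the others are unchanged. So if a batch is retired, then $e\ge\ell$ and $-y_i/2<\Delta_e\le0$. This proves (5). The new slacks are $\Delta_t-\Delta_e>0$ for $t>e$, and the invariants persist.

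Each claim is doubled at most $\log_2(4w(N)/\min_jw_j)$ times, and slacks need only be examined up to the level of the smallest claim. Only the first $n$ prizes belong to the game, so we may continue them with $K_s\le n+s$. The running time is therefore polynomial.

We next form the coalitions. A batch from step A is a single coalition. For a batch from step B, use the claims as items and the prizes as bins. Add one *virtual* bin for each power of two in the binary expansion of $-\Delta_e$.

For $t\le e$, the slack $\Delta_t$ is a multiple of $2^{-t}$ and is at least $\Delta_e$. Hence the virtual bins of level at most $t$ have total size at least $-\Delta_t$, and Lemma 4.2 applies. The pivot is too large for a virtual bin. Let each real bin form a coalition, and let the players in virtual bins join the pivot. Each coalition's payoffs then sum to its intended prize.

By (5), a coalition intended for a prize of level $t$, in a batch of rate $\mu$, has weight between $2^{-t}/(2\mu)$ and $2^{-t}/\mu$. As rates do not decrease and there are no ties, it beats every coalition intended for a smaller prize. The retired prizes form an initial segment of the schedule, so every coalition wins the intended amount. ∎

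**Theorem 4.4 (Stability in polynomial time).** *Every game with a staircase schedule and lexicographic tie-breaking has a stable outcome, and one can be computed in polynomial time.*

*Proof.* Take the outcome of Lemma 4.3, and let $C\ne\emptyset$ satisfy $x(C)<2^{-s}$. By Lemma 2.5 and the absence of ties, it suffices to find $K_0+\dots+K_s$ disjoint subsets of $N\setminus C$, each of weight at least $w(C)$.

*Repacking.* Colour players according to membership of $C$, and repack each batch from step B by Lemma 4.2.

- If the pivot is outside $C$, use the same items and bins as before.
- If the pivot is in $C$, omit the virtual bins. Replace the pivot by the powers of two in the binary expansion of its payoff, spreading its weight proportionally among them. The computed outcome packs these items exactly, so the lemma applies.

Regard prizes that were never retired as empty bins. Now every bin lies entirely inside or entirely outside $C$. No player outside $C$ has been split, and the bins inside $C$ have total size $x(C)$.

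Let $\mu_t$ be the rate of the batch containing the last prize of level $t$, and put $h_t=2^{-t}/(2\mu_t)$. If that prize was never retired, put $h_t=0$. By (5) and the monotonicity of rates:

- every real bin of level $t$ outside $C$ has weight at least $h_t$;
- every bin of level $t\ge1$ inside $C$ has weight at most $h_{t-1}$;
- $h_t\ge2h_{t+1}$, and hence $h_t\ge\sum_{j>t}h_j$.

*The weight of $C$.* Let $d_t$ count the bins of level $t$ inside $C$, so that $d_t=0$ for $t\le s$. Define $B_s=0$ and $B_t=2B_{t-1}+1-d_t$ for $t>s$. Since $x(C)<2^{-s}$,
$$B_t=2^{t-s}-1-\sum_{j\le t}d_j2^{t-j}\ge0 .$$
Let $f$ be the largest level with $d_f>0$. Using $2h_t\le h_{t-1}$, we obtain
$$w(C)\le\sum_{t=s+1}^f(1+2B_{t-1}-B_t)\,h_{t-1}\le\sum_{t\ge s}h_t=:Q .$$
Each real bin of level less than $s$ has weight at least $Q$. It remains to build $K_s$ further sets of that weight.

*Building the sets.* Start $K_s$ *open* sets, each with one real bin of level $s$. At each level $t>s$, give every open set one real bin outside $C$. Then give a second such bin to as many open sets as possible, and *close* those that receive one. A set that stays open has weight at least $Q$. A set closed at level $t$ has weight at least $h_s+\dots+h_t+h_t\ge Q$.

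We must check that there are enough bins. Let $u_t$ count the sets still open after level $t$. We prove by induction that
$$u_t=0\quad\text{or}\quad u_t+2B_t\le K_t .$$
This holds for $t=s$. If $u_{t-1}>0$, then the inequality $K_t>K_{t-1}$ gives
$$K_t\ge u_{t-1}+2B_{t-1}+1=u_{t-1}+B_t+d_t .$$
At least $K_t-d_t\ge u_{t-1}$ bins are therefore available at level $t$, as needed. If $u_t>0$, all available bins were used, and
$$u_t\le2u_{t-1}-(K_t-d_t)\le K_t-2B_t .$$
This completes the induction and the proof. ∎

Any prize vector can thus be made stable by a bounded subsidy, chosen without knowledge of the players.

**Corollary 4.5.** *For every schedule $p$ with finite budget $P$, there is a schedule $p'$ with $p'_j\ge p_j$ for all $j$ and budget at most $8P$, under which every game with lexicographic tie-breaking has a non-empty core.*

*Proof.* Scale so that $p_1=1$, and round each positive prize up to a power of two. Replace each rounded prize $v$ by a copy of the basic staircase multiplied by $v$. This copy starts with $v$ and has sum $4v$. The sorted union of the copies is a staircase schedule. ∎

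## 5 Limits of Prize Design

The negative results in this section hold under any tie-breaking rule.

**The number of prizes:** We first show that prizes cannot run out too quickly.

**Lemma 5.1.** *Consider $2h+1$ players of weight $1$, together with $j-1$ large players of weights $(2h+2)2^t$ for $0\le t\le j-2$. If the core is non-empty, then*
$$\sum_{i\ge j}p_i\ge\frac{2h+1}{h+1}\,p_j .$$

*Proof.* Each large player outweighs all lighter players together. So the $i$-th heaviest large player can guarantee $p_i$, and any $h+1$ unit players can guarantee $p_j$. Averaging over these sets, the unit players must receive at least $\frac{2h+1}{h+1}p_j$ in total. ∎

Letting $h\to\infty$ shows that every universal schedule satisfies $p_j\le\sum_{i>j}p_i$. Thus a universal geometric schedule needs $q\ge\frac12$. Also, the first prize is at most half the budget, so the basic staircase is within a factor of two of the best possible first prize.

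**Theorem 5.2 (Number of prizes).** *Let $k(W)$ be the least number of positive prizes in a schedule under which every game with positive integer weights totalling at most $W$ has a non-empty core. Then*
$$\log_2W-1<k(W)\le1+1000\ln(1.02\,W).$$

*Proof.* If there are $k$ positive prizes, Lemma 5.1 with $h=1$ and $j=k$ gives a game with an empty core and total weight $2^{k+1}-1$. This proves the lower bound.

For the upper bound, take the canonical outcome for $p_j=0.999^{j-1}$. If it has $\ell\ge2$ coalitions, Lemma 3.2(2) with $S=C_\ell$ and $T=C_1$ gives $W\ge p_1/(1.02\,p_\ell)$. Hence $\ell\le1+1000\ln(1.02\,W)$. Setting the prizes beyond this bound to zero preserves the outcome and creates no deviation. ∎

**The shape of the schedule:** Slow decrease alone does not ensure stability. The obstruction comes from bin covering.

Given items with positive rational sizes, call a set of items a *cover* if its total size is at least $1$. Let $\kappa$ be the largest number of disjoint covers. Let $\kappa^*$ be the maximum of $\sum_C\lambda_C$ over non-negative coefficients on covers with $\sum_{C\ni i}\lambda_C\le1$ for every item $i$. Ripatti [15, Corollary 10] proves that $\kappa^*-\kappa$ can be arbitrarily large.

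**Proposition 5.3.** *For every rational $q\in(0,1)$, some schedule with $p_{j+1}\ge qp_j$ for all $j$ is not universal.*

*Proof.* Take items with $\kappa^*>\kappa+q/(1-q)$ as the players. Offer $\kappa$ prizes of value $1$, followed by $q,q^2,\dots$. The complement of a cover $C$ contains at most $\kappa-1$ disjoint sets that beat $C$. A stable outcome must therefore have $x(C)\ge1$ for every cover. This implies $x(N)\ge\kappa^*$, which exceeds the budget. ∎

**Deviations by several coalitions:** The next result covers every geometric schedule with $q<1$, as well as the basic staircase. Hence Theorems 3.3 and 4.4 fail for each of the other three stability concepts of [11].

**Theorem 5.4.** *For every schedule with $j^2p_j\to0$, some game has an empty MCD-core.*

*Proof.* By Lemma 5.1, we may assume that all prizes are positive. The budget $P$ is finite. Let $h$ be the first rank with $\gamma:=p_h-p_{h+1}>0$. Choose $M_0$ with $P_0:=\sum_{j\le M_0}p_j\ge P-\gamma/2$, and a positive rational $\tau<\min(p_{M_0},\gamma/2)/P$.

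There are arbitrarily large $b$ with $p_b>p_{b+1}$ for which $b\,p_{b+1}^2/(p_b-p_{b+1})$ is arbitrarily small. Otherwise we would have $1/p_{b+1}-1/p_b=O(b)$, and so $1/p_b=O(b^2)$. For such a $b>h$, put
$$u=p_{b+1},\qquad T=\left\lceil\sqrt{\frac{2\tau P}{b(p_b-u)}}\right\rceil,\qquad\eta=\frac{2\tau}{bT(T+1)}<\frac{p_b-u}{P}.$$
Since $bTu\le bu+\sqrt{2\tau P\,bu^2/(p_b-u)}$, we can fix $b$ so that $bTu<p_{\lfloor1/\tau\rfloor+1}$.

The game has $b$ *stones* of each weight $\eta,2\eta,\dots,T\eta$, of total weight $\tau$, and $m$ *grains* of weight $1/m$. Suppose that it has an MCD-stable outcome for every $m$. Call a grain *fine* if its payoff is at most $m^{-1/2}$. The other grains have total weight $o(1)$. Pass to a subsequence along which each stone's payoff converges, and the total payoff of the fine grains converges to some $\sigma\le P$. Below, weights and payoffs refer to limits, and deviations are formed for sufficiently large $m$.

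Order the fine grains so that each initial segment receives its proportional share of their payoff, up to an error of $m^{-1/2}$. This can be done by choosing a grain paid at least the average whenever the segment is behind, and one paid at most the average otherwise. We can then cut off any fixed number of portions of prescribed weights, each with payoff $\sigma$ times its weight.

First cut the fine grains into portions of weights $p_j/P_0$ for $j\le M_0$. Each portion outweighs all remaining players together, so the $j$-th wins $p_j$. Stability forces $\sigma\ge P_0\ge P-\gamma/2$.

The stones together can guarantee $p_{\lfloor1/\tau\rfloor+1}>bTu$. Hence some stone is paid more than $u$. Let $z$ be a lightest such stone. We construct an MCD by all the other players.

Call the $b$ stones of weight $w_z-\eta$ *seeds*, using empty seeds if $w_z=\eta$. Each seed is paid at most $u$. Its *surplus* is its weight minus its payoff divided by $\sigma$. Replace seeds of negative surplus by empty ones, and number the seeds so that their surpluses satisfy
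$$\tau\ge g_1\ge\dots\ge g_b\ge\max(0,\ w_z-\eta-u/\sigma).$$
Put $g_j=0$ for $j>b$. Choose $M>b+1$ and $0<\varepsilon<\min(p_M,\ p_b-u-\eta P)$ such that
$$\sum_{j>M}p_j+M\varepsilon<x_z-u .$$

For $j\le M$ with $j\notin\{h,b+1\}$, form $D_j$ from the $j$-th seed, if there is one, and enough fine grains to reach payoff $p_j-\varepsilon$. Its weight is $(p_j-\varepsilon)/\sigma+g_j$. This leaves fine grains of payoff at least $p_h-\gamma/2$. Let $D_h$ contain all unassigned players except $z$. Then
$$x(D_h)\le p_h+u+\sum_{j>M}p_j+M\varepsilon-x_z<p_h,\qquad w(D_h)\ge\frac{p_h-\gamma/2}{\sigma}>\frac{p_{h+1}}{\sigma}+\tau .$$

It follows that $D_j$ beats $D_{j'}$ whenever $p_j>p_{j'}$. By the choice of $\varepsilon$, every $D_j$ with $j\le b$ also beats $z$. Since the index $b+1$ was left unused, each $D_j$ wins at least $p_j$. This exceeds its current payoff, contradicting MCD-stability. ∎

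## 6 Related Work

**Stability in weighted voting games:** The model and its deviation concepts are due to Lee et al. [11]. To our knowledge, their characterisations for uniform prizes and for three players with two prizes are the only earlier existence results for it. Elkind, Chalkiadakis and Jennings [6] study coalition structures under a fixed quota, where there are no externalities. Bachrach et al. [2] restore stability through a subsidy calculated for the game at hand. The subsidy in Corollary 4.5 is independent of the players.

**Ranked coalitions and prize design:** Piccione and Razin [14] also rank coalitions by power. Their agents care about social position, and their existence theorem concerns a solution that contains the core. Prize schedules have been studied as incentives for effort [12] and axiomatically [4], with individual contestants in both cases.

**Load balancing and coding:** Division in proportion to weight goes back to Gamson [9]. The potential in Section 3 is a weighted version of the $\ell_p$ objective for scheduling on related machines [7], with prizes as speeds. The limiting inequality in Proposition 3.4 is the equilibrium condition for selfish load balancing [8]. Section 4 borrows the rounding to powers of two used in prefix coding. Lemma 4.2 adapts the pairing arguments used for divisible bin packing [3] and package-merge [10].

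**Integrality gaps:** Proposition 5.3 is the only result here that relies on a recent external theorem. Ripatti's bound [15] follows the unbounded bin-packing gaps obtained by OpenAI [13] and Doron-Arad [5].

## 7 Conclusions

A finite budget, divided by rank before the players are known, can guarantee a non-empty α-core for every weight vector. For geometric prizes, ratios of at least $0.999$ suffice and ratios below $\frac12$ do not. We have not optimised the former constant, and the exact set of universal ratios remains unknown. It is also open whether stable outcomes under geometric prizes can be found in polynomial time, and whether any schedule of finite budget guarantees a non-empty MCD-core.
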